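# The Price of Binning in Private Continual Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization mechanisms for private continual counting add correlated noise to a running sum, and generating that noise takes memory. Andersson and Pagh proposed *binned* noise matrices, for which it is enough to store a few interval sums and occasionally merge them. They used binning to round a given factorization. We instead ask how accurate the best of all factorizations with $q$ bins is. For $n$ steps and $q/\log n\to\infty$, we prove that its root mean squared error and its root maximum squared error both exceed the unrestricted optimum by

$$\Big(\frac{\pi}{4096}+o(1)\Big)\frac{\log_2^3 n}{q^2}+o(1).$$

Thus $O(\log n)$ bins approximate the optimum within any constant factor above one, where the previous bound was $O(\sqrt n\log n)$. Moreover, $\Theta(\log^{3/2}n)$ bins are necessary and sufficient to beat the square-root factorization. The upper bound improves on the $O(\log^2 n)$ space that Dvijotham et al. use for constant additive error, answering a question of theirs.

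## I. Introduction

Differential privacy limits what a published statistic reveals about any one record. Under *continual observation* [1], [2], the statistic is published again whenever a record arrives. The basic instance is *continual counting*, in which we release all prefix sums of a stream $\mathbf x\in\{0,1\}^n$.

Let $A$ be the lower-triangular all-ones matrix. A *factorization mechanism* [3] chooses $A=LR$ and releases $A\mathbf x+L\mathbf z$, where $\mathbf z$ is Gaussian noise scaled to the largest column norm of $R$. Omitting a factor that depends only on the privacy parameters, its mean and maximum squared errors are

$$\operatorname{MeanSE}=\tfrac1n\|L\|_F^2\|R\|_{1\to2}^2,\qquad \operatorname{MaxSE}=\|L\|_{2\to\infty}^2\|R\|_{1\to2}^2 .$$

Here $\|\cdot\|_{2\to\infty}$ and $\|\cdot\|_{1\to2}$ are the largest row and column norms. For both measures the optimal root error is $\Lambda_n+o(1)$ [4], where

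$$\Lambda_n=\frac{\ln n+\gamma+\ln(16/\pi)}{\pi}$$

and $\gamma$ is Euler's constant. Taking both factors to be the *Bennett matrix* $B=\sqrt A$ loses only an additive constant [5]–[7].

In private learning, each stored noise value is as large as the model, so the space needed to compute $L\mathbf z$ matters. Andersson and Pagh [8] reduce it by making the rows of $L$ piecewise constant. They prove that $O_\xi(\sqrt n\log n)$ pieces preserve the error of $B$ within a factor $1+\xi$. In their experiments far fewer pieces suffice, and the rounded matrix is often more accurate than $B$. This suggests treating binned matrices as a design space of their own. How much accuracy does a bin buy when it is used as well as possible?

### A. Our contributions

**Definition 1** ([8]). A *binning* is a sequence $\mathcal B^1,\dots,\mathcal B^n$, where $\mathcal B^i$ partitions $[i]$ into intervals called bins, and every bin of $\mathcal B^i$ lies in a bin of $\mathcal B^{i+1}$. Its size is $\max_i|\mathcal B^i|$. A lower-triangular $L\in\mathbb R^{n\times n}$ is *binned* by it if row $i$ is constant on each bin of $\mathcal B^i$.

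For a binning of size $q$, the product $L\mathbf z$ can be streamed with $q$ stored values and $O(q)$ time per output, given access to $L$ and its bins [8]. Fix either error measure. Let $\mathcal E(n,q)$ be the infimum of its square root over all $LR=A$ in which $L$ has a binning of size at most $q$. Throughout, $\log$ has base 2.

**Theorem 1.** *If $n\to\infty$ and $q/\log n\to\infty$, then for both error measures*

$$\mathcal E(n,q)=\Lambda_n+\Big(\frac{\pi}{4096}+o(1)\Big)\frac{\log^3n}{q^2}+o(1).$$

**Corollary 2.**

1. *$\mathcal E(n,q)=\Lambda_n+o(1)$ if and only if $q/\log^{3/2}n\to\infty$.*
2. *The least number of bins that beats $L=R=B$ is $(c+o(1))\log^{3/2}n$. Here $c=\frac{\pi}{64\sqrt{\ln\pi}}$ for MaxSE and $c=\frac{\pi}{64\sqrt{\ln\pi-1/2}}$ for MeanSE.*
3. *For constant $\xi>0$, $O_\xi(\log n)$ bins give squared error within a factor $1+\xi$ of optimal. If $\xi\to0$ and $\xi=\Omega(1/\log n)$, the least number that does so is*
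$$\Big(\frac{\pi}{32\sqrt{2\ln2}}+o(1)\Big)\frac{\log n}{\sqrt\xi}.$$

In particular, the improvement over $B$ observed in [8] is achievable for all large $n$, but not with logarithmically many bins.

### B. Sketch of technical ideas

Merging two bins forces $L$ to forget one Haar coefficient of the noise. Suppose that the corresponding Haar vector has first moment $\mu$ and is remembered for $T$ steps. We show that forgetting it adds about $\frac{\pi}{128}\mu^2/T^2$ to $\|L\|_F^2+\|R\|_F^2$. The constant comes from an extremal problem for the Hilbert transform.

For the lower bound, we first prove that any near-optimal $L$ resembles $\pm B$ inside most bins. A dual solution of the extremal problem then certifies the cost of each merge. An entropy identity shows that dyadic merging minimizes the total.

For the upper bound, a primal solution tells us how to remove each Haar component smoothly before its merge. Vanishing moments make the cost the same in every row, and likewise in every column. A smooth change of time then removes the constant gap between $B$ and the optimum, using no additional bins.

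### C. Limitations

The results are asymptotic, and we report no experiments. The thresholds in Corollary 2(2) exceed $\log n$ only for astronomically large $n$, so they do not predict behavior at practical sizes. As in [8], the description of $L$ is not counted as space. The lower bound concerns Definition 1 and does not cover rectangular matrices or general linear streaming algorithms. The upper bound uses a new construction and does not improve the analysis of the greedy algorithm of [8].

### D. Related work

Henzinger, Kalinin and Upadhyay [9] adapt binning to a rectangular factorization, with $O(\sqrt n\log^{3/2}n)$ bins. We know of no earlier lower bound specific to binning.

Dvijotham et al. [10] match the root MaxSE of $B$ up to $o(1)$ in space $O(\log^2n)$. They also obtain a multiplicative $1+o(1)$ guarantee in space $\tilde O(\log n)$ with rectangular factors. They ask whether space below $\log^2n$ is possible within an additive constant of the optimum. Theorem 1 gives space $O(\log^{3/2}n)$.

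The nuclear norm bound of [11], [7] was evaluated as $\Lambda_n+o(1)$ in [12]. Henzinger, Kalinin, Upadhyay and Upadhyay [4] matched it with dense factors. In Section IV-D we borrow their idea of trimming both ends of the stream and then rescaling.

Our dyadic schedule is essentially that of exponential histograms [13]; see also [14]. Haar vectors were used for private range queries in [15] and for compressing singular operators in [16]. Section II-C uses the classical Wiener–Hopf method.

## II. Introducing the problem

### A. Preliminaries

We write $\|\cdot\|$ for the $\ell^2$, $L^2$ or operator norm, and $\|\cdot\|_*$ for the nuclear norm. The notation $f\lesssim g$ means $f=O(g)$. Sections III and IV fix a small $\delta>0$, which is sent to zero last. Implied constants may depend on $\delta$, except in $O(\delta)$. All estimates are uniform over rows, columns and merges.

We have $B_{ij}=b(i-j)$, where $b(t)=4^{-t}\binom{2t}{t}$ for $t\ge0$ and $b(t)=0$ otherwise. The Fourier series of $b$ is $\hat b(\omega)=(1-e^{-\mathrm i\omega})^{-1/2}$. Put $\beta(t)=(\pi t)^{-1/2}$ for $t>0$ and $\beta(t)=0$ otherwise. For $t\ge1$ we have $b(t)=\beta(t)(1+O(1/t))$ and $b(t)-b(t-1)=-b(t)/(2t-1)$. The $k$th differences of $b$ are $O(t^{-k-1/2})$.

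**Fact 1** ([12]). *We have $\|A\|_*/n=\Lambda_n+o(1)$ and $\sum_{t<m}b(t)^2=\Lambda_m+\frac{\ln\pi}{\pi}+o(1)$. For $L=R=B$, the root MaxSE and root MeanSE exceed $\Lambda_n$ by $\frac{\ln\pi}{\pi}+o(1)$ and $\frac{\ln\pi-1/2}{\pi}+o(1)$, respectively.*

Let $U$ be the orthogonal polar factor of $A$, so that $\operatorname{tr}(U^TA)=\|A\|_*$. On $\ell^2(\mathbb Z)$ define

$$U_\infty(i,k)=\frac1{\pi(i-k+1/2)}.$$

This convolution operator has symbol $-\mathrm i\operatorname{sgn}(\omega)e^{\mathrm i\omega/2}=\hat b(\omega)/\hat b(-\omega)$.

**Lemma 1.** *Pad $U$ with zeros. For $i\in[n]$, row $i$ of $U-U_\infty$ has norm $O(\sqrt n/D)$, where $D=\min(i,n+1-i)$.*

*Proof.* Let $\omega_m=\frac{(2m-1)\pi}{2n+1}$ for $m\in[n]$. The left and right singular vectors of $A$ are $\sin(i\omega_m)$ and $\cos((k-\frac12)\omega_m)$, each multiplied by $2/\sqrt{2n+1}$ [4, Lemma 2.3]. For half-integers $d$ we have $2\sum_m\sin(d\omega_m)=\csc\frac{\pi d}{2n+1}-\sin\pi d$. Hence

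$$U_{ik}=\frac1{2n+1}\Big(\csc\frac{\pi(i-k+\frac12)}{2n+1}+\csc\frac{\pi(i+k-\frac12)}{2n+1}\Big)=U_\infty(i,k)+O(1/D).$$

The entries with $k\notin[n]$ have total norm $O(D^{-1/2})$. ∎

### B. Binnings are forests

Let index $i$ enter as a singleton at step $i$, and break each update of a binning into merges of two adjacent intervals. For a merge $v$ we use the following notation.

- It happens at step $t_v$ and creates the integer interval $I_v=(a_v,a_v+N_v]$.
- The left part is a fraction $p_v$ of $I_v$, and the right part starts at index $c_v$.
- Its *lifetime* is $T_v=t_v-c_v$.
- Its *Haar vector* $h_v$ is the unit vector supported on $I_v$ that has sum zero, is constant on each part, and is positive on the left.

The vectors $h_v$ are orthonormal, and

$$\mu_v:=\Big|\sum_j jh_v(j)\Big|=\tfrac12\sqrt{p_v(1-p_v)}\,N_v^{3/2}.$$

A lower-triangular $L$ is binned exactly when

$$(Lh_v)_i=0\quad\text{for all merges }v\text{ and all }i\ge t_v. \tag{1}$$

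Let $H$ denote binary entropy. A binning of size $q$ satisfies

$$\sum_vT_v\le nq,\qquad \sum_vN_vH(p_v)=\sum_{I\in\mathcal B^n}|I|\log|I|\ge n\log(n/q). \tag{2}$$

Indeed, the indices $c_v$ are distinct, and $c_v$ starts a bin in $T_v$ rows. The second sum telescopes, and the last step is Jensen's inequality.

For integers $s,J\ge1$, the *dyadic binning* $\mathcal D(s,J)$ creates $(a,a+N]$ from its halves at step $a+sN$. It does so for each *level* $N=2,4,\dots,2^J$ and each multiple $a$ of $N$. At most $s$ merges per level are pending at any time, so its size is at most $sJ+\lceil n/2^J\rceil$.

### C. An extremal problem

For $f\in L^2(0,\infty)$, define the Hilbert, Carleman and Mellin transforms by

$$\mathcal Hf(t)=\text{p.v.}\!\int_0^\infty\!\frac{f(y)\,dy}{\pi(t-y)},\qquad Cf(t)=\int_0^\infty\!\frac{f(y)\,dy}{\pi(t+y)},\qquad \mathcal Mf(z)=\int_0^\infty\! f(t)t^{-z-1/2}dt .$$

Thus $\mathcal Hf(-t)=-Cf(t)$ for $t>0$. We use three classical facts.

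- On the line $z=\mathrm i\omega$, $\mathcal Mf$ is the Fourier transform of $u\mapsto e^{u/2}f(e^u)$. So $\mathcal M$ is an isometry onto $L^2(d\omega/2\pi)$.
- Functions supported in $[1,\infty)$ correspond to the Hardy space $H^2$ of the right half-plane. Those supported in $(0,1]$ correspond to $H^2$ of the left half-plane.
- On $(0,\infty)$, the operators $\mathcal H$ and $C$ multiply $\mathcal Mf$ by $-\tan\pi z$ and $1/\cos\pi z$, respectively.

Define

$$\kappa(z)=z\,\Gamma(z+\tfrac12)^2/\Gamma(z+1)^2 .$$

The reflection formula gives $|\kappa(\mathrm i\omega)|=|\tanh\pi\omega|$, and $\kappa(1)=\pi/4$. By Stirling's formula, the analytic function $\kappa(z)(1+z)/z$ is bounded and bounded away from zero on $\operatorname{Re}z\ge0$. In particular, $\kappa$ is a bounded outer function there.

The next two lemmas give the dual and the primal solution.

**Lemma 2.** *There is a real $\theta\in L^2(0,\infty)$ with $\|\theta\|^2=\frac12$ such that:*

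1. *$\mathcal H\theta=0$ on $(0,1)$.*
2. *$C\theta(y)=\frac18\sqrt y+O(y)$ as $y\downarrow0$.*
3. *The Fourier transform of $\theta$ has norm $O(\lambda^{-1/12})$ outside $[-\lambda,\lambda]$.*

*Proof.* Set $\mathcal M\theta(z)=\kappa(z)\cot(\pi z)/(1+z)$. Its modulus at $\mathrm i\omega$ is $(1+\omega^2)^{-1/2}$, which gives the norm. Part 1 holds because $\kappa(z)/(1+z)$ lies in $H^2$ of the right half-plane.

For part 2, write

$$C\theta(y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=0}\frac{\kappa(z)\,y^{z-1/2}}{(1+z)\sin\pi z}\,dz$$

and move the contour to $\operatorname{Re}z=3/2$. The only pole crossed is $z=1$, which contributes $\kappa(1)\sqrt y/(2\pi)=\sqrt y/8$.

For part 3, let $\Theta(u)=e^{u/2}\theta(e^u)$. On $0\le\operatorname{Re}z\le\frac14$ the function $\mathcal M\theta$ is analytic and $O(1/(1+|z|))$, so $e^{-u/4}\Theta\in L^2$. Remove the frequencies of $\Theta$ above $\lambda$, and then cut it off smoothly below $u=-\ln\lambda$. This changes $\theta$ by $O(\lambda^{-1/4})$ in norm, and the derivative in $t$ of the result has norm $O(\lambda^2)$. So the Fourier tail of $\theta$ beyond $\lambda^3$ is $O(\lambda^{-1/4})$. ∎

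**Lemma 3.** *For every $\delta>0$ there are smooth real functions $\varphi,\eta$ on $(0,\infty)$ such that:*

1. *$\varphi$ vanishes near $0$ and equals $t^{-3/2}$ for $t\ge1$, and $\eta$ has compact support.*
2. *$\int\varphi(t)\,dt/t=\int\eta=\int\eta\beta=0$.*
3. *With $\psi=\beta*\eta$, we have $Q:=\|\varphi\|^2+2\langle\varphi,C\psi\rangle+\|\psi\|^2\le\pi^2/32+\delta$.*

*Proof.* We have $Q=\|\psi+C\varphi\|^2+\|\varphi\|^2-\|C\varphi\|^2$. The last two terms together equal $\|\kappa(-z)\mathcal M\varphi(z)\|^2$.

First impose only the values of $\varphi$ on $[1,\infty)$. Then $\mathcal M\varphi=1/(1+z)+\Psi$, where $\Psi$ is arbitrary in $H^2$ of the left half-plane, and

$$\kappa(-z)\mathcal M\varphi=\frac{\kappa(1)}{1+z}+\frac{\kappa(-z)-\kappa(1)}{1+z}+\kappa(-z)\Psi .$$

The middle term lies in that Hardy space. The last term ranges over a dense subspace of it, since $\kappa$ is outer. So the squared norm can be made arbitrarily close to $\kappa(1)^2/2=\pi^2/32$.

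Take the real part of $\varphi$. An arbitrarily small change in $L^2(0,1)$ makes it smooth and zero near $0$. Another gives $\int\varphi\,dt/t=0$, because this functional is unbounded on $C_c^\infty(0,1)$ in the $L^2$ norm.

The admissible $\psi$ form a nonzero, dilation-invariant linear space. Each vanishes near $0$ and is $O(t^{-3/2})$, so its Mellin transform is analytic near the imaginary axis. A nonzero $\psi$ therefore has $\mathcal M\psi\neq0$ almost everywhere. By Wiener's $L^2$ theorem the space is dense, and we choose $\psi$ close to $-C\varphi$. ∎

## III. Every merge has a price

Let $LR=A$, where $L$ has a binning of size at most $q$, and put $s=q/\log n$. The matrix $R=L^{-1}A$ is lower-triangular. Rescale so that $\|L\|_F=\|R\|_F$, and define

$$X=\|U^TL-R^T\|_F^2=\|L\|_F^2+\|R\|_F^2-2\|A\|_* .$$

Then

$$\sqrt{\operatorname{MaxSE}}\ge\sqrt{\operatorname{MeanSE}}\ge\frac{\|L\|_F\|R\|_F}{n}=\Lambda_n+\frac X{2n}+o(1). \tag{3}$$

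If $s>\log n$, the lower bound of Theorem 1 follows from $X\ge0$. So assume $s\le\log n$. Our goal is $X\ge(\frac{\pi}{2048}-o(1))\,n\log n/s^2$, and we may therefore assume $X\le n\log n/s^2$.

### A. Most merges are regular

Replace the binning by its common refinement with $\mathcal D(\lceil\delta s\rceil,\lceil\log n\rceil)$. The matrix $L$ is still binned, and the size is at most $(1+2\delta)q$. Every merge now takes place inside a dyadic interval that has already been created. Hence

$$T_v\ge(\lceil\delta s\rceil-1)N_v\ge\delta sN_v/2.$$

Call $v$ *regular* if $T_v\le sN_vH(p_v)/\delta$. By (2), the other merges contribute at most $(\delta/s)\sum_vT_v=O(\delta)n\log n$ to the entropy sum. Therefore

$$\sum_{v\text{ regular}}N_vH(p_v)\ge(1-O(\delta))\,n\log n. \tag{4}$$

A regular merge has $T_v=\Theta(sN_v)$ and $H(p_v)\ge\delta^2/2$. So $p_v$ is bounded away from $0$ and $1$, and $\mu_v=\Theta(N_v^{3/2})$. It also follows that the regular intervals containing a given index grow geometrically. Only $O(1)$ of them have size in any range $[N,2N]$.

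### B. Near-optimal factors resemble the Bennett matrix

For $t>0$ let $f_j(t)=L_{j+\lfloor t\rfloor,j}$ and $\tilde f_j(t)=R_{j,j-\lfloor t\rfloor}$, where entries outside the matrices are zero. We compare these functions with $\beta$ on a logarithmic scale:

$$F_j(u)=f_j(e^u)/\beta(e^u),\qquad \tilde F_j(u)=\tilde f_j(e^u)/\beta(e^u).$$

**Lemma 4.** *For every real $w$,*

$$\sum_j\Big(\|F_j(\cdot-w)-F_j\|^2+\|\tilde F_j(\cdot-w)-F_j\|^2\Big)\lesssim(1+w^2)\frac{n\log n}{s}.$$

*Proof.* Let $X_j=\|f_j\|^2+\|\tilde f_j\|^2-2\langle Cf_j,\tilde f_j\rangle$. Using $LR=A$ and then Jensen's inequality,

$$\sum_j\langle Cf_j,\tilde f_j\rangle=\sum_{k\le i}\iint_{[0,1]^2}\frac{dx\,dy}{\pi(i-k+x+y)}\ge\sum_{k\le i}\frac1{\pi(i-k+1)}=\frac{n\ln n}\pi-O(n).$$

Thus $\sum_jX_j\le X+O(n)\lesssim n\log n/s$.

Let $P,\tilde P$ be the Mellin transforms of $f_j,\tilde f_j$ at $\mathrm i\omega$. Then

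$$X_j=\int\Big[(1-\operatorname{sech}\pi\omega)(|P|^2+|\tilde P|^2)+\operatorname{sech}(\pi\omega)|P-\tilde P|^2\Big]\frac{d\omega}{2\pi}.$$

Up to a constant, the integrand dominates both $|P-\tilde P|^2$ and $\min(1,\omega^2)|P|^2$. The claim follows from $|e^{\mathrm iw\omega}-1|^2\lesssim(1+w^2)\min(1,\omega^2)$. ∎

For regular $v$ and $j\in I_v$, define

$$m_{v,j}=\frac{\int_{t_v}^{t_v+T_v}f_j(t-j)\,dt}{\int_{t_v}^{t_v+T_v}\beta(t-j)\,dt},\qquad \rho_{v,j}=\frac1{\sqrt{N_v}}\int_0^{N_v}\big(|f_j-m_{v,j}\beta|+|\tilde f_j-m_{v,j}\beta|\big).$$

Call a regular merge *good* if

$$\sum_{j\in I_v}\rho_{v,j}^2\le\frac{N_v}{\sqrt s},\qquad 2^{\sqrt{\log n}}\le N_v\le\frac{n}{2^{\sqrt{\log n}}},\qquad I_v\subseteq\Big[\frac n{\log n},\,n-\frac n{\log n}\Big].$$

**Lemma 5.** *Inequality (4) remains true when the sum is restricted to good merges. For each good $v$ there is a sign $m_v\in\{-1,1\}$ with $m_{v,j}=m_v+o(1)$ for all $j\in I_v$.*

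*Proof.* The number $m_{v,j}$ is an average of $F_j(u')$, with bounded density, over $|u'-\ln T_v|\le1$. By Cauchy–Schwarz,

$$\rho_{v,j}^2\lesssim\int_{|u'-\ln T_v|\le1}\int_{u<\ln N_v}\big(|F_j(u)-F_j(u')|^2+|\tilde F_j(u)-F_j(u')|^2\big)e^{(u-\ln N_v)/2}\,du\,du' .$$

Put $w=u'-u$. Since $T_v=\Theta(sN_v)$, the exponential weight is $O(e^{-|w-\ln s|/2})$. Each pair $(j,u')$ occurs for $O(1)$ regular merges. Lemma 4 therefore gives

$$\sum_{v,j}\rho_{v,j}^2\lesssim\frac{\ln^2s}{s}\,n\log n .$$

So the regular merges that fail the first condition have total size $\sum N_v=o(n\log n)$. By geometric growth, those failing the second have total size $O(n\sqrt{\log n})$, and the remaining ones failing the third have total size $O(n)$. This proves the first claim.

Now fix a good merge and drop the subscript $v$. By the binning, the numerator of $m_j$ is the same for all $j\in I$. Since $N/T\to0$, we get $m_j=m(1+o(1))$ for a single real number $m$. Both factors are triangular, so $L_{I,I}R_{I,I}=A_{I,I}$. Summing all entries of this identity gives

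$$\frac{N(N+1)}2=\sum_{j\in I}\Big(2m_j\sqrt{\tfrac{a+N+1-j}{\pi}}+O(\sqrt N\rho_j)\Big)\Big(2m_j\sqrt{\tfrac{j-a}{\pi}}+O(\sqrt N\rho_j)\Big).$$

We have $\sum_j\rho_j^2=o(N)$ and $\int_0^1\sqrt{x(1-x)}\,dx=\pi/8$. So the right side is $\frac{N^2}2\big(m^2+o(1+m^2)\big)$, which forces $m^2\to1$. ∎

### C. Adding up the cost of the merges

**Lemma 6.** *Every good merge satisfies*

$$\|(U^TL-R^T)h_v\|\ge(1-o(1))\sqrt{\frac\pi{128}}\,\frac{\mu_v}{T_v}-o\Big(\frac1{\log n}\Big)\|Lh_v\| .$$

*Proof.* Drop the subscript $v$, and let $r=a+N+1$ be the first index after $I$. By (1), $Lh$ is supported in $[a+1,r+T)$. By triangularity, $R^Th$ vanishes from index $r$ on.

Let $\theta_T(t)=T^{-1/2}\theta((t-r)/T)$ and $\zeta=\mathcal H\theta_T$. Write $\bar\theta,\bar\zeta\in\ell^2(\mathbb Z)$ for their averages over the cells $[i,i+1)$. The vector $\bar\theta$ is supported on indices at least $r$ and has norm at most $1/\sqrt2$. Hence

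$$\|(U^TL-R^T)h\|\ge\sqrt2\,|\langle\bar\theta,U^TLh\rangle| .$$

We replace this inner product by $\langle\bar\zeta,Lh\rangle$ in two steps. First, Lemma 1 and $\|Lh\|_1\lesssim\sqrt T\|Lh\|$ give

$$\|(U-U_\infty)^TLh\|\lesssim\sqrt{T/n}\,\log n\,\|Lh\|.$$

Second, $\|U_\infty\bar\theta-\bar\zeta\|\lesssim T^{-1/24}$. To see this, note that both vectors are images of $\theta_T$ under contractions. On frequencies $|\omega|\le T^{-1/2}$ the two maps differ only by the factor $e^{\mathrm i\omega/2}$. The rest of $\theta_T$ has norm $O(T^{-1/24})$ by Lemma 2(3). For a good merge, both steps cost $o(1/\log n)\|Lh\|$.

By Lemma 2, $\zeta$ vanishes on $(r,r+T)$ and equals $-(1+o(1))\sqrt{r-t}/(8T)$ on $[a+1,r)$. Also $\int_j^r\sqrt{r-t}\,\beta(t-j)\,dt=\frac{\sqrt\pi}2(r-j)$. Using Lemma 5,

$$\langle\bar\zeta,Lh\rangle=\sum_{j\in I}h(j)\int_j^r\zeta(t)f_j(t-j)\,dt=-\frac1{8T}\sum_{j\in I}h(j)\Big(m\frac{\sqrt\pi}2(r-j)+o(N)+O(N\rho_j)\Big).$$

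By Cauchy–Schwarz, the error terms inside the sum contribute $o(N^{3/2})=o(\mu)$. Thus $|\langle\bar\zeta,Lh\rangle|=(1+o(1))\sqrt\pi\,\mu/(16T)$. ∎

*Proof of the lower bound in Theorem 1.* The standard bound $H(p)\le(4p(1-p))^{1/2}\le(4p(1-p))^{1/3}$ gives $N_vH(p_v)\le(16\mu_v^2)^{1/3}$. Sum over the good merges and apply Lemma 5 and Hölder's inequality:

$$(1-O(\delta))\,n\log n\le\Big(\sum_v\frac{16\mu_v^2}{T_v^2}\Big)^{1/3}\Big(\sum_vT_v\Big)^{2/3}.$$

By (2), it follows that $\sum_v\mu_v^2/T_v^2\ge(1-O(\delta))\,n\log n/(16s^2)$.

The $h_v$ are orthonormal, so Lemma 6 and the triangle inequality give

$$\sqrt X\ge(1-O(\delta))\sqrt{\frac{\pi\,n\log n}{2048\,s^2}}-o\Big(\frac1{\log n}\Big)\|L\|_F .$$

The last term is negligible, because $\|L\|_F^2\lesssim n\log n$ and $s\le\log n$. Insert this in (3) and let $\delta\to0$. ∎

## IV. Binning at the optimal price

It suffices to bound MaxSE. Put

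$$s=\lfloor\min(q/\log n,\log n)\rfloor,\qquad J=\lfloor\log(n/s)\rfloor,\qquad \Delta=1+J/s^2 .$$

Errors of size $o(\Delta)$ are absorbed by Theorem 1. Round $n$ up to a multiple of $2^J$. This changes $\Lambda_n$ by $o(1)$, and passing back to leading principal submatrices cannot increase MaxSE. Now $s\le n/2^J\le2s$, and $\mathcal D(s,J)$ has size at most $s(J+2)\le q$.

### A. Removing each Haar component before its merge

We first work on $\mathbb Z$, where $v$ ranges over all dyadic intervals of levels $2,\dots,2^J$. Fix $\varphi,\eta,\psi,Q$ from Lemma 3, and let $\sigma=s^{-3/2}/(8\sqrt\pi)$.

At level $N$, put $T=sN$ and let $h$ be the Haar vector of $(0,N]$. For $t\ge2N$,

$$(Bh)(t)=-\sigma\,(t/T)^{-3/2}\big(1+O(N/t)\big).$$

Define a sequence $e$ on the positive integers and a sequence $g$ on the negative integers by

$$(Be)(t)=-(t/T)^{3/2}\varphi(t/T)\,(Bh)(t),\qquad g(-t)=\sigma\sqrt T\int_{t/T}^{(t+1)/T}\eta .$$

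Then

$$(Be)(t)=\sigma\varphi(t/T)\big(1+O(1/s)\big),\qquad B(h+e)\text{ vanishes on }[T,\infty). \tag{5}$$

Let $e_v,g_v$ be the translates by $a_v$ of these sequences at level $N_v$. Fix a power of two $M\ge4$ with $\operatorname{supp}\eta\subset(0,M/4)$. Let $\bar g_v$ be the result of averaging $g_v$ over dyadic intervals of length $MN_v$. Define

$$E=\sum_ve_vh_v^T,\qquad G=\sum_vh_vg_v^T,\qquad \bar G=\sum_vh_v\bar g_v^T,\qquad S=(I+E)(I+\bar G).$$

The term $E$ makes the merges possible, and $\bar G$ recovers part of their cost. For large $s$, the operators $E,G,\bar G$ are strictly lower-triangular, since $\varphi$ and $\eta$ vanish near $0$. Let $L_0$ be the restriction of $BS$ to $[n]\times[n]$, and let $R_0=L_0^{-1}A$.

**Lemma 7.** *$L_0$ is binned by $\mathcal D(s,J)$.*

*Proof.* We have

$$BSh_v=B(h_v+e_v)+\sum_w\langle\bar g_w,h_v\rangle B(h_w+e_w).$$

By (1) and (5), it suffices to show that $t_w\le t_v$ whenever $\langle\bar g_w,h_v\rangle\ne0$. In that case $N_v\ge2MN_w$. The supports also meet, so $a_w\le a_v+N_v+MsN_w/4+MN_w$. Therefore

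$$t_w=a_w+sN_w\le a_v+(\tfrac32+\tfrac s4)N_v\le t_v .\qquad∎$$

### B. The corrections are small

Let $2^J\le m\le n$ and $i\in\mathbb Z$. A *truncated row* is a vector $x(j)=b(i-j)\mathbf 1[i-j<m]$. A *truncated column* is a vector $x(j)=b(j-i)\mathbf 1[j-i<m]$. Both satisfy $\|x\|^2\lesssim J$ and, for every dyadic $N$,

$$\sum_{v:N_v=N}|\langle h_v,x\rangle|\lesssim1. \tag{6}$$

Indeed, the intervals within distance $N$ of $i$ contribute $O(N^{-1/2}\sum_{t\le2N}b(t))=O(1)$. The others contribute at most $\sqrt N$ times the variation of $x$ on them, and that variation is $O(N^{-1/2})$.

**Lemma 8.** *For every truncated row or column $x$,*

$$\|E\|,\|G\|\lesssim s^{-1},\qquad \|Ex\|,\|G^Tx\|\lesssim s^{-3/2}\sqrt J,$$

$$\|G-\bar G\|\lesssim s^{-2},\qquad |\langle x,(G-\bar G)x\rangle|\lesssim s^{-3}J .$$

*Proof.* The sequence $Be$ has $\ell^1$ norm $O(\sigma T)$, and its third difference has $\ell^1$ norm $O(\sigma T^{-2})$. The sequence $g$ has sum zero, support of length $O(T)$ and $\ell^1$ norm $O(\sigma\sqrt T)$. Its second difference has $\ell^1$ norm $O(\sigma T^{-3/2})$. Since $1/|\hat b(\omega)|\le|\omega|^{1/2}$, these bounds give

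$$|\hat e(\omega)|+|\hat g(\omega)|\lesssim\sigma\sqrt T\min\big(|T\omega|^{1/2},|T\omega|^{-2}\big),\qquad|\omega|\le\pi. \tag{7}$$

Every sequence $f$ satisfies $\sum_{a\in N\mathbb Z}f(a)^2\le\frac2N\|f\|^2+2N\|\nabla f\|^2$, where $\nabla$ is the first difference. Apply this to the correlations of a sequence $y$ with $e$ and with $g$. By (7) and Parseval's identity,

$$\sum_{v:N_v=N}\big(\langle e_v,y\rangle^2+\langle g_v,y\rangle^2\big)\lesssim s^{-2}\int_{-\pi}^{\pi}\min\big(|T\omega|,|T\omega|^{-2}\big)|\hat y(\omega)|^2d\omega. \tag{8}$$

The weights in (8) sum to $O(1)$ over the levels, which bounds $\|E\|$ and $\|G\|$.

By (6) and (7), the Fourier series of $Ex$ and $G^Tx$ are $O(\sigma\min(|\omega|^{-1/2},\sqrt n))$. Integrating the square bounds their norms.

Finally, write $G-\bar G$ in the Haar basis of all dyadic levels. Its nonzero entries are $\langle g_w,h_v\rangle$ with $N_v\le MN_w$. They are $O(s^{-3}(N_v/N_w)^{3/2})$, because $|\nabla g|\lesssim\sigma T^{-3/2}$. Together with (6), this bounds the quadratic form.

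For a fixed pair of levels, each row has $O(sN_w/N_v)$ nonzero entries and each column has $O(s)$. By the Schur test, this block has norm $O(s^{-2}N_v/N_w)$. Blocks with the same ratio $N_v/N_w$ have orthogonal domains and orthogonal ranges. Summing over the ratios gives $\|G-\bar G\|\lesssim s^{-2}$. ∎

### C. The cost does not depend on the row or column

**Lemma 9.** *There are numbers $\nu_1,\nu_2=O(J/s^2)$ with $\nu_1+\nu_2=\frac{QJ}{64\pi s^2}$ such that:*

- *$\|S^Tx\|^2=\|x\|^2+\nu_1+o(\Delta)$ for every truncated row $x$.*
- *$\|S^{-1}x\|^2=\|x\|^2+\nu_2+o(\Delta)$ for every truncated column $x$.*

*Proof.* We have $S^Tx=x+E^Tx+\bar G^Tx+\bar G^TE^Tx$. By Lemma 8 and the Neumann series, $S^{-1}x$ is within $O(s^{-5/2}\sqrt J)$ of $x-Ex-\bar Gx+\bar G^2x$. Expand the squared norms, apply Lemma 8 again, and put $d_v=e_v+g_v$. Up to errors $O(s^{-5/2}J)$,

$$\|S^Tx\|^2-\|x\|^2=\sum_v\Big(2\langle h_v,x\rangle\langle d_v,x\rangle+\langle e_v,x\rangle^2+2\langle e_v,x\rangle\langle g_v,x\rangle\Big), \tag{9}$$

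$$\|S^{-1}x\|^2-\|x\|^2=\sum_v\Big(-2\langle h_v,x\rangle\langle d_v,x\rangle+\langle g_v,x\rangle^2\Big). \tag{10}$$

*Removing the truncation.* Let $x+y$ be the full row or column of $B$ on $\mathbb Z$. Summation by parts gives $|\hat y|\lesssim m^{-1/2}|\omega|^{-1}$. For $|\omega|\le1/m$ we have $|\hat y|\le|\hat b|+\|x\|_1\lesssim|\omega|^{-1/2}$. Together these give $|\hat y|\lesssim m^{-1/4}|\omega|^{-3/4}$.

Consider the coefficients at level $N$. By (8), those against $e_v$ and $g_v$ have $\ell^2$ norm $O(s^{-3/4}(N/m)^{1/4})$ for $y$, and $O(1/s)$ for $x+y$. As in (6), those against $h_v$ have norm $O(\sqrt{N/m})$ for $y$, and $O(1)$ for $x+y$.

Summing over $N\le m$, we may replace $x$ by $x+y$ on the right of (9) and (10) at cost $O(s^{-3/4})$. For $f\in\{h,e,g\}$, the coefficient $\langle f_v,x\rangle$ then becomes $(Bf)(i-a_v)$ for a row and $(B^Tf)(i-a_v)$ for a column.

*First-order terms.* Let $d=e+g$, and let $(u,w)$ be either $(Bh,Bd)$ or $(B^Th,B^Td)$. By (7), $|w|\lesssim\sigma$ and $|\nabla w|\lesssim\sigma/T$.

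We claim that $|w(0)|\lesssim\sigma/s$. The supports give $(Be)(0)=(B^Tg)(0)=0$. Using (5) and $B^TB^{-1}=U_\infty^T$, the other two contributions are

$$(Bg)(0)=\sigma\!\int\eta\beta+O(\sigma/T),\qquad (B^Te)(0)=\sum_t\frac{(Be)(t)}{\pi(t+\frac12)}=\frac\sigma\pi\int\varphi\,\frac{dt}t+O(\sigma/s).$$

Both integrals vanish by Lemma 3, which proves the claim.

On the block $[rN,(r+1)N)$ we have $|u|\lesssim(1+|r|)^{-3/2}$, and $u$ varies by $O((1+|r|)^{-5/2})$. On the same block, $|w|\lesssim\sigma\min(1,(1+|r|)/s)$, and $w$ varies by $O(\sigma/s)$. So $uw$ varies by $O(s^{-5/2}(1+|r|)^{-3/2})$ there. Summing over $r$ gives, for every $i$,

$$\sum_{t\in i+N\mathbb Z}u(t)w(t)=\lambda_N+O(s^{-5/2}),\qquad \lambda_N:=\frac{\langle u,w\rangle}N=O(s^{-2}).$$

By Parseval's identity, $\langle Bh,Bd\rangle=\langle B^Th,B^Td\rangle$. Hence $\lambda_N$ is the same for rows and columns.

*Second-order terms.* Since $C\beta=\beta$, we have $C\psi(t)=\int\beta(t+y)\eta(y)\,dy$. Uniformly for bounded $t/T\ge0$,

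$$\frac{(Be)(t)}\sigma=\varphi(\tfrac tT)+o(1),\qquad \frac{(Bg)(t)}\sigma=C\psi(\tfrac tT)+o(1),\qquad \frac{(B^Tg)(-t)}\sigma=\psi(\tfrac tT)+o(1).$$

The second left-hand side is bounded. The first and third vanish for $t<0$ and are $O((1+t/T)^{-3/2})$ for $t\ge0$; for the third, this uses that $g$ has sum zero. The remaining sums in (9) and (10) are therefore dominated Riemann sums of mesh $N/T=1/s$. They give the lemma with

$$\nu_1=2\sum_N\lambda_N+Js\sigma^2\big(\|\varphi\|^2+2\langle\varphi,C\psi\rangle\big),\qquad \nu_2=-2\sum_N\lambda_N+Js\sigma^2\|\psi\|^2,$$

because $s\sigma^2=1/(64\pi s^2)$. ∎

By triangularity, row $i$ of $L_0$ is the restriction to $[n]$ of $S^Tx$, where $x$ is the truncated row at $i$ with $m=\max(i,2^J)$. Likewise, column $k$ of $R_0$ is the restriction of $S^{-1}x$, where $x$ is the truncated column at $k$ with $m=\max(n+1-k,2^J)$. So Lemma 9 already gives the upper bound, apart from the constant $\ln\pi/\pi$ in Fact 1.

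### D. A change of time removes the constant

Call the dyadic intervals of length $2^J$ in $[n]$ *top blocks*. Define on $[0,1]$

$$\tau(t)=\sin^2\!\Big(\frac\pi2\big(\delta+(1-2\delta)t\big)\Big),\qquad \chi(t)=\frac1{2\pi}\ln\frac{\tau(t)}{1-\tau(t)} .$$

Both functions are smooth, and $\tau'=\pi(1-2\delta)\sqrt{\tau(1-\tau)}>0$. Let $\Lambda'=\Lambda_n-\frac1\pi\ln(1-2\delta)$.

**Lemma 10.** *There is a factorization $L_1R_1=A$ with $L_1$ binned by $\mathcal D(s,J)$ and $\|R_1\|\lesssim\sqrt n$ such that:*

- *Row $i$ of $L_1$ has squared norm at most $\Lambda'+\chi(i/n)+\nu_1+o(\Delta)$.*
- *Column $k$ of $R_1$ has squared norm at most $\Lambda'-\chi(k/n)+\nu_2+o(\Delta)$.*

*Proof.* Consider the Volterra operators on $[0,1]$ with kernels $\mathsf B(t,y)=\beta(t-y)$ and

$$\mathsf L(t,y)=\sqrt{\tau'(y)}\,\beta(\tau(t)-\tau(y)),\qquad \mathsf R(y,t)=\sqrt{\tau'(y)}\,\beta(\tau(y)-\tau(t)).$$

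A change of variables shows that $\mathsf{LR}=\mathsf B^2$, which is the integration operator.

The kernel of $\mathsf L-\mathsf B$ is $\sqrt{t-y}$ times a smooth function. So the kernel of $\mathsf B(\mathsf L-\mathsf B)$ is $t-y$ times a smooth function. Let $\mathsf K$ be its derivative in $t$, which is smooth on $0\le y\le t\le1$. Then $\mathsf B^2\mathsf K=\mathsf B(\mathsf L-\mathsf B)$. Since $\mathsf B$ is injective,

$$\mathsf L=\mathsf B(I+\mathsf K),\qquad \mathsf R=(I+\mathsf K)^{-1}\mathsf B .$$

We discretize $\mathsf K$ on the top blocks. If the block of $j$ precedes the block of $i$, let $K_{ij}=\mathsf K(i^*/n,j^*/n)/n$, where $i^*,j^*$ are the last indices of those blocks. Otherwise let $K_{ij}=0$. Set

$$L_1=L_0(I+K),\qquad R_1=(I+K)^{-1}R_0 .$$

The rows of $L_0K$ are constant on top blocks, so $L_1$ is binned by $\mathcal D(s,J)$.

For some constant $c$, the entries of $K^r$ are at most $c^r/(n(r-1)!)$ in absolute value. Hence $\|(I+K)^{-1}\|\lesssim1$, and $\|R_1\|\lesssim\sum_{t<n}b(t)\lesssim\sqrt n$. It also follows that

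$$W_1=(I+K)(I+K)^T-I,\qquad W_2=(I+K)^{-T}(I+K)^{-1}-I$$

have entries $O(1/n)$. They satisfy $W_l=\Pi W_l\Pi$, where $\Pi$ is the orthogonal projection onto the span of the indicators of the top blocks.

Passing to $L_1,R_1$ increases the squared norm of a row $f$ of $L_0$ by $\langle f,W_1f\rangle$, and that of a column $f$ of $R_0$ by $\langle f,W_2f\rangle$. Let $f_0$ be the corresponding row or column of the $n\times n$ matrix $B$. Since $\Pi E^T=\Pi\bar G=0$, Lemma 8 gives $\|\Pi(f-f_0)\|\lesssim s^{-3/2}\sqrt J$. Also $\|W_l\|\lesssim1$ and $\|W_lf_0\|\lesssim\|f_0\|_1/\sqrt n\lesssim1$. So replacing $f$ by $f_0$ changes the increase by $O(s^{-3/2}\sqrt J+s^{-3}J)=o(\Delta)$.

The functions $\sqrt n\,b(\lfloor nt\rfloor)$ converge to $\beta$ in $L^1(0,1)$. The kernels $nW_l$ are bounded and converge to their continuous counterparts uniformly away from the diagonal. Take $t=i/n$ for row $i$ and $t=(k-1)/n$ for column $k$. Up to $o(\Delta)$, the two increases are

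$$\int_0^t\big(\mathsf L(t,y)^2-\beta(t-y)^2\big)dy=\frac1\pi\ln\frac{\tau(t)-\tau(0)}{t\,\tau'(t)},$$

$$\int_t^1\big(\mathsf R(y,t)^2-\beta(y-t)^2\big)dy=\frac1\pi\ln\frac{\tau(1)-\tau(t)}{(1-t)\,\tau'(t)} .$$

Now add the bounds from Lemma 9 and Fact 1. For a row with $m=\max(i,2^J)$, we have $m(\tau(t)-\tau(0))/t\le n\tau(t)$. This is immediate if $m=i$. Otherwise it holds for large $s$, since $m\le n/s$ and $\tau(0)>0$. Thus the squared row norm is at most

$$\Lambda_n+\frac1\pi\ln\frac{\pi\tau(t)}{\tau'(t)}+\nu_1+o(\Delta)=\Lambda'+\chi(t)+\nu_1+o(\Delta).$$

The same calculation, with $1-\tau$ in the numerator, bounds the columns. ∎

*Proof of the upper bound in Theorem 1.* Let $D$ be diagonal with entries $D_i=(1+\chi(i/n)/\Lambda')^{1/2}$. Take

$$L=D^{-1}L_1,\qquad R=L^{-1}A=R_1A^{-1}DA .$$

Scaling rows preserves the binning. By Lemma 10, every row of $L$ has squared norm at most $\Lambda'+\nu_1+o(\Delta)$.

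Column $k$ of $A^{-1}DA$ has $D_k$ on the diagonal and $D_i-D_{i-1}=O(1/(n\log n))$ in each row $i>k$. Since $\|R_1\|\lesssim\sqrt n$, column $k$ of $R$ is within $O(1/\log n)$ of $D_k$ times column $k$ of $R_1$. Its squared norm is therefore at most $\Lambda'+\nu_2+o(\Delta)$. By the AM–GM inequality,

$$\sqrt{\operatorname{MaxSE}}\le\Lambda'+\frac{\nu_1+\nu_2}2+o(\Delta)\le\Lambda_n+\frac{\pi}{4096}\cdot\frac{J}{s^2}+O(\delta)\Delta+o(\Delta).$$

Finally, $J/s^2=(1+o(1))\log^3n/q^2+o(1)$. Let $\delta\to0$. ∎

*Proof of Corollary 2.* The function $\mathcal E(n,q)$ is nonincreasing in $q$, so Theorem 1 gives part 1 and the first claim of part 3. For part 2, equate $\frac{\pi}{4096}\log^3n/q^2$ with the gaps in Fact 1. For the rest of part 3, equate it with $(\sqrt{1+\xi}-1)\Lambda_n=(1+o(1))\,\xi\ln n/(2\pi)$. ∎

## V. Conclusion and discussion

We have determined the trade-off between bins and error, including its leading constant, whenever the number of bins grows faster than $\log n$. A fixed dyadic schedule is asymptotically optimal. The work lies in choosing the values on the bins so that each merge is prepared in advance.

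The regime $q=s\log n$ with constant $s$ is closest to practice, and Theorem 1 describes it only as $s\to\infty$. It would be useful to find the optimal error for each fixed $s$, and to learn how close the greedy algorithm of [8] comes to it.

## References

[1] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[2] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[3] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. VLDB Journal, 2015.

[4] M. Henzinger, N. Kalinin, J. Upadhyay, S. Upadhyay. Tight bound on differentially private continual counting. arXiv:2612.44794.

[5] G. Bennett. Schur multipliers. Duke Math. J., 1977.

[6] H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. ICML, 2023.

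[7] M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA, 2023.

[8] J. D. Andersson, R. Pagh. Streaming private continual counting via binning. SaTML, 2025. arXiv:2412.07093.

[9] M. Henzinger, N. Kalinin, J. Upadhyay. Binned group algebra factorization for differentially private continual counting. arXiv:2504.04398.

[10] K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. FOCS, 2024. arXiv:2404.16706.

[11] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. IMRN, 2020.

[12] M. Henzinger, N. Kalinin, J. Upadhyay. Normalized square root: sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334.

[13] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. SIAM J. Comput., 2002.

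[14] E. Cohen, M. Strauss. Maintaining time-decaying stream aggregates. PODS, 2003.

[15] X. Xiao, G. Wang, J. Gehrke. Differential privacy via wavelet transforms. ICDE, 2010.

[16] G. Beylkin, R. Coifman, V. Rokhlin. Fast wavelet transforms and numerical algorithms I. Comm. Pure Appl. Math., 1991.
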